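# Quantized Random Projections and the Price of Linear Similarity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized random projections preserve the distances among $n$ unit vectors up to relative error $\varepsilon$ with $O(\varepsilon^{-2}\log n\cdot\log(1/\Delta))$ bits per vector, where $\Delta\le\varepsilon$ is a lower bound on the distances. We ask whether a better quantizer can avoid the factor $\log(1/\Delta)$. The encoder may see the whole data set, and the codebook may be trained and have any dimension. The essential restriction is that distances are estimated by Euclidean distances between codewords. We prove that quantized projections remain optimal up to a constant factor. This holds for $\Delta\ge2^{-\sqrt{\log n}}$, and for all polynomially small $\Delta$ once $\varepsilon\le c/(\log\log n)^2$. In particular, no Euclidean point set of polynomial size contains a copy of every $n$-point data set of polynomial spread, even at a large constant distortion.

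## 1 Introduction

The Johnson-Lindenstrauss (J-L) lemma [8] represents $n$ points by $k=O(\varepsilon^{-2}\log n)$ real numbers each, and this order of $k$ cannot be improved [12]. In practice, each number is quantized to $b$ bits. Li, Mitzenmacher and Slawski [13] study the trade-off between $k$ and $b$ and contrast linear estimation, which treats quantized vectors as ordinary vectors, with non-linear estimation. From the growth of the Fisher information near similarity one, they argue that no exact J-L lemma should hold at bounded bit depth.

Their argument concerns a quantizer that ignores the rest of the data. So do the communication lower bounds of [7, 15], which contain the factor $\log(1/\Delta)$ but require that the encoder of a point does not see the points it will be compared with. The J-L lemma, on the other hand, is an existence statement about a given data set, and knowing the data helps. Indyk and Wagner [6] store all distances in $O(\varepsilon^{-2}\log n+\log\log(1/\Delta))$ bits per point, using a decoder that consults a global data structure. For additive error, $\Theta(\varepsilon^{-2}\log n)$ bits per point are necessary and sufficient [1].

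This leaves open the most literal quantized J-L lemma: is there a set of $n^{O(1/\varepsilon^2)}$ vectors that contains a nearly isometric copy of every data set with, say, $\Delta=1/n$? By [6], counting distance matrices cannot rule this out. To our knowledge, no lower bound beyond $\Omega(\varepsilon^{-2}\log n)$ bits was known in this range.

In the present paper, we show that the answer is negative and determine the number of bits over a wide range of parameters. It is the product of the J-L dimension and the bit depth $\log(1/\Delta)$. The reason is geometric. An embedding into Euclidean space ties small displacements to large ones, and this forces a codebook to be high-dimensional at many scales at once.

Several ingredients have precedents. Decoding from inner products with anchor points comes from [1, 12]. Telescoping the growth of balls across scales is familiar from [11]. The dyadic argument in Lemma A.3(c) goes back to [3, 10], and related logarithmic effects for near-isometries appear in [9, 14]. We also use the Gaussian covariance identity [5] and Maurey's sampling argument [16].

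**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms, entropy $H$ and mutual information $I$ are in base two. The symbols $c,C$ denote positive absolute constants whose values may change. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

**Supplement.** All proofs follow the references.

## 2 Codebooks, lower bounds, and implications

**Setup.** A *data set* $\mathcal X$ consists of at most $n$ unit vectors, in any dimension, with pairwise distances at least $\Delta$. Since $\|x-x'\|^2=2(1-\rho)$ for cosine similarity $\rho$, small $\Delta$ corresponds to the presence of near-duplicates.

A *codebook* is a set of at most $2^B$ vectors in a Euclidean space of any dimension. A *$B$-bit scheme* is a family of at most $2^{\sqrt n}$ codebooks. Thus the decoder may have $\sqrt n$ bits of parameters trained on $\mathcal X$, free of charge. Some limit is needed here, as otherwise $\mathcal X$ could be its own codebook.

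**Problem statement.** A scheme is *$\varepsilon$-accurate* if every data set admits a map $q$ into one of its codebooks such that
$$(1-\varepsilon)\|x-x'\|^2\le\|q(x)-q(x')\|^2\le(1+\varepsilon)\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal X.\tag{1}$$
For codewords of unit norm, this says that the linear estimator $\langle q(x),q(x')\rangle$ recovers $1-\rho$ up to relative error $\varepsilon$. The scheme has *distortion $D$* if (1) is replaced by
$$\|x-x'\|/D\le\|q(x)-q(x')\|\le\|x-x'\|.\tag{2}$$
The map $q$ is arbitrary. We seek the smallest possible $B$.

**Quantized projections.** The following standard bound is the benchmark.

**Proposition 1.** *For $0<\Delta\le\varepsilon\le1/2$, random projection followed by uniform rounding gives an $\varepsilon$-accurate scheme with one codebook and $B\le C\varepsilon^{-2}\log n\cdot\log(1/\Delta)$.*

**The bit depth cannot be avoided.** Our main result is a matching lower bound.

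**Theorem 1.** *Let $n^{-1/100}\le\varepsilon\le1/2$ and $0<\Delta\le\varepsilon$. Every $\varepsilon$-accurate scheme satisfies*
$$B\ge c\,\varepsilon^{-2}\log n\cdot\min\{\log(1/\Delta),\,b_*\},$$
*where (a) $b_*=\sqrt{\log n}$ in general, and (b) $b_*=\log n$ if $\varepsilon\le c_0/(\log\log n)^2$ for an absolute constant $c_0>0$.*

Hence the optimal budget is $\Theta(\varepsilon^{-2}\log n\cdot\log(1/\Delta))$ whenever $\log(1/\Delta)=O(b_*)$. For $\Delta=1/n$ and $\varepsilon$ as in (b), it is $\Theta(\varepsilon^{-2}\log^2n)$. This exceeds the budget of the non-linear decoder in [6] by a full factor of $\log n$.

**Large distortion.** The obstruction persists when only rough estimates are required.

**Theorem 2.** *Let $n\ge2$, $D\ge2$ and $0<\Delta\le1/2$. Every scheme with distortion $D$ satisfies*
$$B\ge\frac{c\log n}{D^4\log^2D}\,\min\{\log(1/\Delta),\sqrt{\log n}\}.$$

For $\Delta=1/n$ and fixed $D$, a codebook serving all data sets therefore has $n^{\Omega(\sqrt{\log n})}$ elements. A codebook of polynomial size has distortion at least $(\log n)^{1/8-o(1)}$.

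*Remark.* These are worst-case bounds, and we have not optimized their constants. They cover product quantizers, lattice quantizers and learned decoders within the parameter budget. They do not cover non-linear estimators.

## 3 One codeword and many scales

Both theorems rest on the following observation. A typical codeword, together with a displacement at each of $L$ scales, can be described approximately with $O(B+L)$ bits rather than $LB$.

**Proposition 2.** *Let $Y,Y_1,\dots,Y_L$ be random elements of a codebook such that each pair $(Y,Y_\ell)$ is exchangeable. Let $r_\ell=r_02^{-\ell}$, and let $\Lambda\ge2$ be a power of two. There are codewords $\widehat Y_\ell$, each a function of $(Y,Y_\ell)$, such that*
$$\|\widehat Y_\ell-Y_\ell\|\le r_\ell/\Lambda\ \text{ if }\|Y_\ell-Y\|\le\Lambda r_\ell,\qquad\widehat Y_\ell=Y\ \text{ otherwise},$$
*and the message $M=(Y,\widehat Y_1,\dots,\widehat Y_L)$ satisfies $H(M)\le(2\log\Lambda+3)B+L$.*

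**Hard data sets.** We construct data sets in which each displacement reveals $\Omega(d)$ new bits about a random direction in $\mathbb R^d$, where $d$ is of the order of the J-L dimension. This gives $B\ge cdL$. The difficulty is that an encoder may rotate small neighborhoods into a standard position, and we use two devices to prevent this.

For Theorems 1(a) and 2, the data contain fine nets of many random $L$-dimensional subspaces. Small displacements on such a net add up to large ones, so they cannot all be rotated away. A net has $2^{O(L^2)}$ points, which explains the limit $\sqrt{\log n}$.

For Theorem 1(b), the data form a tree with only $2^{O(L)}$ leaves, apart from one initial branching. Auxiliary points limit the rotation to $O(\sqrt\varepsilon)$ per scale. They also force the encoder to be nearly linear around each node, so that the local orientation has a short description, whose cost is shared among many branches.

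## 4 Conclusion

In the ranges of Theorem 1, no data-dependent vector quantizer with Euclidean decoding improves on quantized random projections by more than a constant factor. One natural case is not settled exactly. For fixed $\varepsilon$ and $\Delta=1/n$, our bounds place the optimal budget between $\log^{3/2}n$ and $\log^2n$, and we do not know the correct exponent.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.

[3] P. Enflo, J. Lindenstrauss and G. Pisier. On the "three space problem". *Math. Scand.*, 1975.

[4] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[5] C. Houdré and V. Pérez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Ann. Probab.*, 1995.

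[6] P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. *SIAM J. Comput.*, 2022.

[7] T. S. Jayram and D. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 2013.

[8] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[9] N. Kalton. A remark on quasi-isometries. *Proc. AMS*, 2003.

[10] N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 1979.

[11] R. Krauthgamer, J. Lee, M. Mendel and A. Naor. Measured descent: a new embedding method for finite metrics. *GAFA*, 2005.

[12] K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. *FOCS*, 2017.

[13] P. Li, M. Mitzenmacher and M. Slawski. Quantized random projections and non-linear estimation of cosine similarity. *NIPS*, 2016.

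[14] S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

[15] M. Molinaro, D. Woodruff and G. Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. *SODA*, 2013.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

# Supplement: Proofs

## A Preparations

We use the following standard facts [2, 4].

- A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun).
- A maximal symmetric $\tau$-separated subset of $\mathbb S^{d-1}$ is a $\tau$-net with at most $(1+2/\tau)^d$ points.
- A $p\times p$ standard Gaussian matrix $G$ satisfies $\mathbf E\|G\|\le2\sqrt p$ and $\mathbf E\|G\|^4\le Cp^2$.

**Separation.** Let $(y_i)$ be a family of at most $n$ unit vectors, with repetitions allowed. The unit vectors $\tilde y_i=(\sqrt{1-\Delta^2}\,y_i,\Delta e_i)$ form a data set, because
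$$\|\tilde y_i-\tilde y_j\|^2=(1-\Delta^2)\|y_i-y_j\|^2+2\Delta^2\qquad(i\ne j).$$
An *encoding* of the family is a map into a codebook that satisfies (1), respectively (2), for the $\tilde y_i$. We denote its values by $q(y_i)$. Unions of families are disjoint unions, and whenever an encoding has to be selected we take the first in a fixed order. Both kinds of encoding satisfy
$$\|q(y)-q(y')\|\le2\|y-y'\|+3\Delta.\tag{3}$$
Under (1), a squared distance is reproduced up to $\varepsilon\|y-y'\|^2+3\Delta^2$. By polarization, four points of diameter at most $R$ then satisfy
$$\big|\langle q(x)-q(x'),q(y)-q(y')\rangle-\langle x-x',y-y'\rangle\big|\le2\varepsilon R^2+6\Delta^2.\tag{4}$$

**Lemma A.1.** *Let $\mathcal A$ be a fixed family and $\mathcal P$ a random family, each of at most $n^{1/4}$ unit vectors. Suppose $B|\mathcal A|\le\sqrt n$ and $4n^{-1/4}\le\beta<1$. There are a codebook $\mathcal C$ and a map $g:\mathcal A\to\mathcal C$ which, with probability at least $1-\beta$, extends to an encoding of $\mathcal A\cup\mathcal P$ in $\mathcal C$.*

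*Proof.* The union of $\mathcal A$ and $N=\lceil2\sqrt n/\beta\rceil$ independent copies of $\mathcal P$ has at most $n$ points, so it always has an encoding. There are at most $2^{2\sqrt n}$ pairs $(\mathcal C,g)$. If $\pi$ is their largest extension probability, then $1\le2^{2\sqrt n}\pi^N$. Hence $\pi\ge2^{-\beta}\ge1-\beta$. $\square$

A *frame* is a matrix with orthonormal columns. Let $W$ be a $d\times p$ matrix with i.i.d. $N(0,1/d)$ entries, where $p\le d/2$. Gram-Schmidt gives $W=UR$, with $U$ a uniform frame independent of $R$. The matrix $\mathbf ER$ is diagonal with entries $\mathbf E\chi_{d-i+1}/\sqrt d\ge1/2$. Thus
$$U=\mathbf E[W\mid U]\,(\mathbf ER)^{-1},\qquad\|(\mathbf ER)^{-1}\|\le2.\tag{5}$$

**Lemma A.2.** *If $G$ has i.i.d. $N(0,1/d)$ coordinates and $S$ is any random element, then $\mathbf E\|\mathbf E[G\mid S]\|^2\le2I(G;S)/d$. For a uniform frame as above, $\mathbf E\|\mathbf E[U\mid S]\|_F^2\le8I(U;S)/d$.*

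*Proof.* Apply the variational formula for relative entropy to the function $d\langle\mu,\cdot\rangle$. It shows that a law with mean $\mu$ has relative entropy at least $d\|\mu\|^2/2$ with respect to the law of $G$. Averaging over $S$ gives the first claim. For the second, take $R$ independent of $(U,S)$, so that $I(W;S)=I(U;S)$, and use (5). $\square$

**Blocks.** The rest of this section is needed only for Theorem 1. We assume that $\varepsilon$ is below a small absolute constant, so that $n$ and $1/\Delta$ are large. Let $p$ be the largest power of two not exceeding $(\log n)/1000$, and set
$$s=\lfloor(10^4\varepsilon)^{-2}\rfloor,\qquad d=sp\ge c\,\varepsilon^{-2}\log n,\qquad\gamma=16\varepsilon.$$
Let $E_1,\dots,E_s$ be the $d\times p$ frames formed by consecutive coordinate vectors.

Fix a symmetric $1/2$-net $\mathcal N\subset\mathbb S^{p-1}$ that contains the coordinate vectors and has at most $5^p$ points. Successive approximation writes each $x\in\mathbb R^p$ as $\sum_{a\in\mathcal N}\lambda_a(x)a$ with $\sum_a|\lambda_a(x)|\le2\|x\|$. We choose $\lambda$ measurable, with $\lambda(tx)=t\lambda(x)$ for all real $t$, and with each $e_i$ represented by itself.

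Consider a finite collection of frames that includes the $E_i$. Suppose vectors $v(y)$ are given for all $y\in U\mathcal N$ and all $U$ in the collection, with
$$|\langle v(y),v(y')\rangle-\langle y,y'\rangle|\le4\varepsilon.\tag{6}$$
The odd maps $h_U(x)=\sum_a\lambda_a(x)v(Ua)$ then satisfy
$$|\langle h_U(x),h_{U'}(x')\rangle-\langle Ux,U'x'\rangle|\le\gamma\|x\|\|x'\|.\tag{7}$$
For $x\sim N(0,I_p)$, let $T_U=\mathbf E[h_U(x)x^\top]$ be the linear part of $h_U$. Let $V_U$ be the matrix with columns $v(Ue_i)$.

**Lemma A.3.** *For all frames $U,U'$ in the collection:*

*(a) $\mathbf E\|h_U(x)-T_Ux\|^2\le4\gamma p$ and $\|T_U\|_F^2\le2p$.*

*(b) $\|T_U^\top T_{U'}-U^\top U'\|_*\le5\gamma p$.*

*(c) $\|T_U-V_U\|_F\le3\sqrt{\gamma p}\,\log p$.*

*Proof.* (a) Let $\omega_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $h_U$. Only odd $j$ occur. Applying (7) to Gaussian pairs with correlation $1$ and $1/2$ gives
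$$\sum_j\omega_j\le(1+\gamma)p,\qquad\sum_j2^{-j}\omega_j\ge(1/2-\gamma)p.$$
Subtracting twice the second inequality from the first yields $\frac34\sum_{j\ge3}\omega_j\le3\gamma p$. Also $\|T_U\|_F^2=\omega_1\le2p$.

(b) Let $O$ be orthogonal. Different Hermite degrees are orthogonal, so by (a) the quantity $\mathbf E\langle h_U(Ox),h_{U'}(x)\rangle$ is within $4\gamma p$ of $\operatorname{tr}(O^\top T_U^\top T_{U'})$. By (7), it is within $\gamma p$ of $\operatorname{tr}(O^\top U^\top U')$. Now maximize over $O$.

(c) For orthogonal $y,y'$, expanding the square and using (7) gives
$$\|h_U(y+y')-h_U(y)-h_U(y')\|^2\le9\gamma\|y+y'\|^2.$$
Let $S_j=\sum_Kh_U(x_K)$, where $K$ runs over the dyadic intervals of length $2^j$ in $[p]$ and $x_K$ keeps only the coordinates in $K$. The difference $S_j-S_{j-1}$ is a sum of independent centered terms of the above form. Hence $\mathbf E\|S_j-S_{j-1}\|^2\le9\gamma p$. We have $S_0=V_Ux$ and $S_{\log p}=h_U(x)$. Summing over $j$ and projecting onto degree one proves the claim. $\square$

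Finally, put $T=\sum_iT_{E_i}E_i^\top$. Let $\Pi$ project onto the span of the right singular vectors of $T$ with singular value at most $2$. Since $\|T\|_F^2\le2d$,
$$\operatorname{rank}\Pi\ge d/2,\qquad\|T\Pi\|\le2.\tag{8}$$

## B Proofs of Propositions 1 and 2

**Proposition 1.** Apply the J-L lemma to $\mathcal X\cup\{0\}$, preserving distances within $1\pm\varepsilon/6$ in dimension $k=O(\varepsilon^{-2}\log n)$. Round to the grid of mesh $\varepsilon\Delta/(6\sqrt k)$. Each point moves by at most $\varepsilon\Delta/12$, so distances are preserved within $1\pm\varepsilon/3$, which implies (1). The rounded points lie in the ball of radius $2$. By a volume comparison, this ball contains at most $(C/(\varepsilon\Delta))^k$ grid points. $\square$

**Proposition 2.** Let $N(y,r)$ count the codewords within distance $r$ of $y$. Fix $\ell$ and put $r=r_\ell/(2\Lambda)$. Scan the codewords in decreasing order of $N(\cdot,r)$, selecting each one that is farther than $2r$ from all those selected before. Every codeword $y$ then has a selected representative $\hat y$ with $\|y-\hat y\|\le2r$ and $N(\hat y,r)\ge N(y,r)$.

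On the event $\mathcal E=\{\|Y_\ell-Y\|\le\Lambda r_\ell\}$, let $\widehat Y_\ell$ be the representative of $Y_\ell$. Given $Y$, the $r$-balls around the possible representatives are disjoint and lie within $2\Lambda r_\ell$ of $Y$. The weights $N(\hat y,r)/N(Y,2\Lambda r_\ell)$ thus sum to at most one. Spending one bit on $\mathcal E$, we get
$$H(\widehat Y_\ell\mid Y)\le1+\mathbf E\Big[1_{\mathcal E}\log\frac{N(Y,2\Lambda r_\ell)}{N(Y_\ell,r)}\Big]\le1+\mathbf E\log\frac{N(Y,2\Lambda r_\ell)}{N(Y,r_\ell/(2\Lambda))}.$$
The second step uses exchangeability and the symmetry of $\mathcal E$. The two radii are $2\log\Lambda+2$ dyadic steps apart, so the logarithms telescope over $\ell$ to at most $(2\log\Lambda+2)B$. It remains to add $H(Y)\le B$. $\square$

## C Proof of Theorem 2

Let $0<\kappa\le1$ and $\beta=\kappa/100$, and let $g$ be an encoding of a set $\mathcal A\subset\mathbb S^{d-1}$ of *anchors*. A vector $v$ is *compatible* with a unit vector $u$ if
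$$v=\{q(y)-q(-y)\}/2$$
for some unit $y$ with $\|y-u\|\le\beta$ and some encoding $q$ of $\mathcal A\cup\{\pm y\}$ extending $g$.

We call $\mathcal A$ *$\kappa$-rigid* if for every $g$ there is an odd, homogeneous, 1-Lipschitz map $F$ on $\mathbb R^d$ with the following property. Whenever $u$ is uniform on $\mathbb S^{d-1}$ and $v$ is a random vector with $\|v\|\le2$ that is compatible with $u$ with probability at least $1-\beta$, we have $\mathbf E\langle v,F(u)\rangle\ge\kappa$.

**Lemma C.1.** *There is an absolute constant $C_1$ such that the following holds. Let $\mathcal A$ be $\kappa$-rigid with $|\mathcal A|\le n^{1/4}$, and put*
$$L=\big\lfloor\min\{\tfrac12\log(1/\Delta),\tfrac14\sqrt{\log n}\}\big\rfloor.$$
*If $C_1\kappa^{-2}\le L\le d$, then $B\ge\min\{n^{1/4},\,c\kappa^2dL/\log(2/\kappa)\}$.*

*Proof.* Assume $B\le n^{1/4}$.

*Step 1: the data.* Let $W$ be $d\times L$ with i.i.d. $N(0,1/d)$ entries. Let $\mathcal P$ be the image under $W(W^\top W)^{-1/2}$ of a fixed symmetric $4^{-L}$-net of $\mathbb S^{L-1}$, so that $|\mathcal P|\le2^{4L^2}\le n^{1/4}$. Lemma A.1 supplies $\mathcal C$ and $g$, and rigidity supplies $F$. None of these depends on $W$.

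If $g$ extends to an encoding $q$ of $\mathcal A\cup\mathcal P$, let $\phi(x)$ be the codeword of the point of $\mathcal P$ nearest to $Wx/\|Wx\|$. Otherwise, let $\phi$ be a constant codeword.

Independently of $W$ and of each other, draw $x,\zeta,\xi_1,\dots,\xi_L\sim N(0,I_L/L)$ and $\rho$ uniform on $[0,1]$. Put
$$r_\ell=2^{-L-\ell},\qquad a_\ell=\sqrt{1-r_\ell^2},\qquad x_\ell=a_\ell x+r_\ell\xi_\ell,\qquad x'=\rho x+\sqrt{1-\rho^2}\,\zeta.$$
Set $Y=\phi(x)$, $Y_\ell=\phi(x_\ell)$ and $Z_\ell=(Y_\ell-Y)/r_\ell$. Each pair $(Y,Y_\ell)$ is exchangeable. By (3) and $\Delta\le4^{-L}\le r_\ell$,
$$\|Z_\ell\|\le7+8\|W\xi_\ell\|/\|Wx\|.$$
Both $\|Wx\|^2$ and $\|W\xi_\ell\|^2$ are distributed as a product of independent $\chi_d^2/d$ and $\chi_L^2/L$ variables. Hence $\mathbf E\|Z_\ell\|^4\le C$ and $\mathbf E\big|\|Wx\|-1\big|\le3/\sqrt L$.

*Step 2: every scale is correlated with the anchors.* Since $Wx'$ has a density, the Jacobian $Q=\nabla F(Wx')$ exists almost surely, and $\|Q\|\le1$. We claim that
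$$\mathbf E\langle Z_\ell,QW\xi_\ell\rangle=a_\ell^{-1}\,\mathbf E\langle\phi(x),F(Wx_\ell)\rangle.\tag{9}$$

Fix $W$, put $\psi=F\circ W$, and suppose first that $\phi$ is smooth with compact support. Let $K(t)=\mathbf E\langle\phi(y),\psi(y')\rangle$ for $t$-correlated $N(0,I_L/L)$ vectors $y,y'$. Gaussian integration by parts gives
$$K'(t)=L^{-1}\mathbf E\langle\nabla\phi(y),\nabla\psi(y')\rangle_F,$$
and $K(0)=0$ because $\psi$ is odd. On the left of (9), the term containing $\phi(x)$ vanishes because $\xi_\ell$ is centered and independent of $(x,x')$. In the remaining term, we integrate by parts in $\xi_\ell$. As $x_\ell$ and $x'$ have correlation $\rho a_\ell$, the result is
$$\int_0^1K'(\rho a_\ell)\,d\rho=K(a_\ell)/a_\ell.$$
Both sides of (9) are continuous in $\phi\in L^2$, so the claim holds in general.

The vector $v=\{\phi(x)-\phi(-x)\}/2$ has norm at most $2$. With probability at least $1-\beta$, it is compatible with the uniform vector $Wx/\|Wx\|$. Using that $F$ is odd, 1-Lipschitz and homogeneous,
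$$\mathbf E\langle\phi(x),F(Wx_\ell)\rangle=\mathbf E\langle v,F(Wx_\ell)\rangle\ge\kappa-6/\sqrt L-3r_\ell\ge\kappa/2.$$

*Step 3: a short message.* Apply Proposition 2 and put $\widehat Z_\ell=(\widehat Y_\ell-Y)/r_\ell$. Then
$$\|\widehat Z_\ell\|\le\|Z_\ell\|+1,\qquad\|\widehat Z_\ell-Z_\ell\|\le(1+\|Z_\ell\|^2)/\Lambda.$$
Replacing $Z_\ell$ by $\widehat Z_\ell$ thus changes the left side of (9) by at most $C/\Lambda$. A choice $\Lambda=O(1/\kappa)$ gives
$$\mathbf E\langle Q^\top\widehat Z_\ell,W\xi_\ell\rangle\ge\kappa/4,\qquad H(M)\le CB\log(2/\kappa)+L.\tag{10}$$

*Step 4: the message is informative.* Let $\Xi$ have columns $\xi_\ell$, and let $\Gamma$ have columns $Q^\top\widehat Z_\ell$. Put $S=(x',\Xi,Wx')$ and $\widehat W=\mathbf E[W\mid S,M]$.

Given $S$, the action of $W$ along $x'$ is known, and it contributes $1$ to $\mathbf E\|\widehat W\|_F^2$. The restriction of $W$ to $x'^\perp$ is still Gaussian. Lemma A.2, applied conditionally on $S$, gives
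$$\mathbf E\|\widehat W\|_F^2\le1+2H(M)/d.$$
The matrix $\Gamma$ is a function of $(S,M)$, and $\mathbf E\|\Gamma\|_F^4\le CL^2$. Summing (10) over $\ell$ and using Hölder's inequality,
$$\kappa L/4\le\mathbf E\langle\Gamma,\widehat W\Xi\rangle_F\le\mathbf E\big[\|\Gamma\|_F\|\Xi\|\|\widehat W\|_F\big]\le C\sqrt{L\,(1+2H(M)/d)}.$$
For large $C_1$ this gives $H(M)\ge c\kappa^2dL$. Since $d\ge C_1\kappa^{-2}$, the additive $L$ in (10) can be absorbed. $\square$

**Lemma C.2.** *For a scheme with distortion $D$, let $\tau=1/(20D)$ and $\Delta\le\tau/2$. A maximal symmetric $\tau$-separated set $\mathcal A\subset\mathbb S^{d-1}$ is $\kappa$-rigid with $\kappa=1/(48D^2)$.*

*Proof.* For any encoding, the vectors $v(y)=\{q(y)-q(-y)\}/2$ satisfy
$$\|v(y)\|\ge1/(2D),\qquad\|v(y)-v(y')\|\le\|y-y'\|+2\Delta.$$
In particular, $v(\cdot)$ is 2-Lipschitz on $\mathcal A$. Extend it to the sphere by Kirszbraun's theorem, and let $f$ be the odd part of the extension. Then $\|f\|\le2$. The map $F(tu)=tf(u)/3$, for $t\ge0$ and unit $u$, is 1-Lipschitz because
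$$\|tu-t'u'\|^2=(t-t')^2+tt'\|u-u'\|^2.$$
If $v$ is compatible with $u$, comparing with an anchor nearest to $u$ gives $\|v-f(u)\|\le5\tau$. Therefore
$$\langle v,F(u)\rangle\ge\|v\|(\|v\|-5\tau)/3\ge2\kappa.$$
In all cases the inner product is at least $-2$, so its expectation is at least $2\kappa(1-\beta)-2\beta\ge\kappa$. $\square$

To prove Theorem 2, take this $\kappa$ and let $L$ be as in Lemma C.1. If $L<C_1\kappa^{-2}$, the claim follows from $B\ge\log n$, which holds because $n$ orthonormal vectors need distinct codewords.

Otherwise $n$ is large, $D^4\le\sqrt{\log n}$ and $\Delta\le4^{-L}\le\tau/2$. The choice $d=\lfloor\log n/(4\log(60D))\rfloor$ gives $d\ge L$ and $|\mathcal A|\le n^{1/4}$. Lemmas C.1 and C.2 then yield the theorem. $\square$

## D Proof of Theorem 1(a)

After rescaling its codebooks, an $\varepsilon$-accurate scheme has distortion $2$. Theorem 2 therefore covers every $\varepsilon$ above an absolute constant.

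For smaller $\varepsilon$, use the blocks of §A and the anchors $\mathcal A=\bigcup_iE_i\mathcal N$. Then $|\mathcal A|\le s5^p\le n^{1/4}$, and the number $L$ in Lemma C.1 is large and at most $d$. It suffices to show that $\mathcal A$ is $\frac15$-rigid.

By (4), the vectors $v(y)=\{q(y)-q(-y)\}/2$ satisfy (6), whether or not $y$ is an anchor. Define $T$ and $\Pi$ from the anchors as in (8), and set $F=T\Pi/2$. Let $G(w)=\sum_ih_{E_i}(E_i^\top w)$.

For Gaussian $w$, the summands of $G(w)-Tw$ are independent and centered. Lemma A.3(a) and homogeneity thus give, for uniform $u$,
$$\mathbf E\|G(u)-Tu\|^2\le4\gamma.$$
If $v$ is compatible with $u$, then (6) shows that for *every* unit vector $w$,
$$|\langle v,G(w)\rangle-\langle u,w\rangle|\le\beta+8\varepsilon\sum_i\|E_i^\top w\|\le\beta+8\varepsilon\sqrt s.$$
Apply this with $w=u$ and with the reflection $w=u^*=2\Pi u-u$, which is also uniform. Averaging the two inequalities,
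$$\langle v,T\Pi u\rangle\ge\|\Pi u\|^2-\beta-8\varepsilon\sqrt s-\|G(u)-Tu\|-\|G(u^*)-Tu^*\|.$$
Without compatibility, the left side is still at least $-4\ge\|\Pi u\|^2-5$. Hence
$$\mathbf E\langle v,T\Pi u\rangle\ge\tfrac12-6\beta-8\varepsilon\sqrt s-4\sqrt\gamma\ge\tfrac25.\qquad\square$$

## E Proof of Theorem 1(b)

We keep the blocks of §A. For a small absolute constant $c_1$, fixed before $c_0$, put
$$L_0=\min\{p,\lfloor\tfrac12\log(1/\Delta)\rfloor-2\},\quad A=\min\{L_0,\lfloor c_1/\sqrt\varepsilon\rfloor\},\quad J=\lfloor L_0/A\rfloor,\quad L=JA.$$
Since $L\ge L_0/2$, it suffices to prove $B\ge cdL$. We may therefore assume $B\le d^2$.

Let $m=d^5$ and $r_\ell=2^{-\ell-2}$, so that $r_\ell^2\ge\Delta$ for $\ell\le L$. Divide $[L]$ into consecutive groups $G_1,\dots,G_J$ of size $A$, and write $R_j=r_{(j-1)A}$.

**Step 1: the data.** Take $J$ mutually orthogonal copies of $\mathbb R^d$. In the $j$-th copy, draw a *pool* of $m$ uniform $d\times p$ frames. All frames are independent.

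A *choice* for group $j$ consists of an index in its pool, a starting position for $A$ cyclically consecutive columns, and $A$ signs. Denote the selected frame by $U^{(j)}$, and the selected columns and signs by $u_\ell$ and $\eta_\ell$ for $\ell\in G_j$. Put
$$t=\sum_{\ell=1}^L\eta_\ell r_\ell u_\ell,\qquad P(t)=\big(t,\sqrt{1-\|t\|^2}\big),$$
and let $t_{<j}$ be the part of $t$ from the groups before $j$. The map $P$ is 2-Lipschitz on $\|t\|\le1/2$. For every sequence of choices, the family $\mathcal P$ contains:

1. The *leaf* $P(t)$.
2. For $\ell\in G_j$ and $(j-1)A\le i<\ell$, the two points obtained from $P(t)$ by replacing the coefficient of $u_\ell$ with $\pm r_i$.
3. The points $P(t_{<j}+R_jy)$ for $y\in U\mathcal N$, where $U$ runs over pool $j$ and the coordinate frames of the $j$-th copy. These are listed once for each sequence of choices before group $j$.

If $J\ge2$, then $A=\lfloor c_1/\sqrt\varepsilon\rfloor\ge\log(mp)$ by the assumption on $\varepsilon$. In all cases, there are thus at most $(mp)^J2^L\le mp4^L$ leaves. Each accounts for at most $1+2L^2+J(m+s)5^p$ points. Since $m\le n^{1/10}\log^5n$, we get $|\mathcal P|\le n^{1/4}$.

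Lemma A.1, with no anchors, gives one codebook in which $\mathcal P$ has an encoding with probability at least $3/4$.

We also need the pools to be well spread. For a $d\times d$ matrix $K$ with $\|K\|\le1$, consider
$$f_K(U)=\frac1s\sum_i\|E_i^\top KU\|,\qquad f'_K(U)=\frac1p\operatorname{tr}(U^\top KU).$$
Both lie in $[-1,1]$ and are 1-Lipschitz in $K$. For uniform $U$, (5) gives $\mathbf Ef_K\le4/\sqrt s$, and $\mathbf Ef'_K=\operatorname{tr}K/d$.

The matrices $K$ have an $s^{-1/2}$-net of size at most $(3\sqrt s)^{d^2}$. At each net point, Hoeffding's inequality bounds the probability that a pool average deviates by $s^{-1/2}$ by $2e^{-d^4/2}$. Hence, with probability at least $3/4$, all pools and all such $K$ satisfy
$$\operatorname{avg}_Uf_K(U)\le7/\sqrt s,\qquad\operatorname{avg}_Uf'_K(U)\ge\operatorname{tr}K/d-0.01.\tag{11}$$

Let $\Omega$ be the event that (11) holds and that an encoding $q$ in our codebook exists. It depends only on the pools, and $\mathbf P(\Omega)\ge1/2$. Steps 2 to 4 take place on $\Omega$.

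**Step 2: local linearity.** Fix $j$ and the choices before group $j$. For the vectors $y$ in item 3, define
$$v_j(y)=\frac{q(P(t_{<j}+R_jy))-q(P(t_{<j}-R_jy))}{2R_j}.$$
These satisfy (6), by (4) and $\Delta^2/R_j^2\le\Delta\le\varepsilon$. Form $T$ and $\Pi$ as in (8). For $U$ in the pool, Lemma A.3(b) gives
$$\langle T_U,T\Pi U\rangle_F=\sum_i\langle T_{E_i}^\top T_U,E_i^\top\Pi U\rangle_F\ge p\,f'_\Pi(U)-5\gamma ps\,f_\Pi(U).$$
We average over the pool. Although $\Pi$ depends on the pool, (11) applies because it is uniform in $K$. Together with Lemma A.3(c), this yields
$$\frac1p\operatorname{avg}_U\langle V_U,T\Pi U\rangle_F\ge0.49-35\gamma\sqrt s-6\sqrt\gamma\log p\ge0.4.$$
Here $35\gamma\sqrt s\le0.056$, and $\sqrt\gamma\log p$ is small because $\varepsilon\le c_0/(\log\log n)^2$. Consequently,
$$\Sigma_j=\frac1{mp}\sum_uv_j(u)u^\top\quad\text{satisfies}\quad\|\Sigma_j\|_*\ge1/5,$$
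where $u$ runs over all columns in pool $j$.

**Step 3: a short description of the orientation.** Round each factor $u^\top$ in $\Sigma_j$ to a fixed $10^{-3}$-net of $\mathbb S^{d-1}$. This changes $\Sigma_j$ by at most $0.002$ in nuclear norm.

An average of $10^6d$ independently sampled terms approximates the rounded matrix with mean squared Frobenius error at most $4/(10^6d)$. All matrices here have $d$ columns, so $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Thus some such average $\widehat\Sigma_j$ satisfies $\|\widehat\Sigma_j-\Sigma_j\|_*\le0.01$. Take the first one in a fixed order, and let $F_j$ be its polar factor. Then
$$\|F_j\|\le1,\qquad\frac1{mp}\sum_u\langle v_j(u),F_ju\rangle\ge0.18.\tag{12}$$
Each sampled term is specified by two codewords and a net point. So $F_j$ belongs to a fixed set of $2^{O(d(B+d))}=2^{O(d^3)}$ matrices. It depends only on the pools and on the choices before group $j$.

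**Step 4: transport to the leaves.** Make all choices uniformly at random, independently of each other and of the pools. Let $Y$ be the codeword of the resulting leaf, and $Y_\ell$ that of the leaf with $\eta_\ell$ reversed.

For $\ell\in G_j$, the chord between these two leaves is parallel to $u_\ell$. Item 2 supplies parallel chords of successively doubled length, up to $2R_j$. We end this sequence with the chord defining $v_j(u_\ell)$.

Two consecutive chords have comparable lengths, and their four endpoints have diameter of the same order. Apply (4) to the two chords and to each chord with itself. It follows that their images, consistently oriented and divided by the chord lengths, differ by at most $C\sqrt\varepsilon$. For small $c_1$, we conclude that
$$\Big\|\frac{\eta_\ell(Y-Y_\ell)}{2r_\ell}-v_j(u_\ell)\Big\|\le C(A+1)\sqrt\varepsilon\le0.01.\tag{13}$$

**Step 5: summing over the groups.** Off $\Omega$, set $F_j=0$ and let all codewords equal a fixed one. Each pair $(Y,Y_\ell)$ is exchangeable, and $\|Y-Y_\ell\|\le7r_\ell$ by (3). Proposition 2 with $\Lambda=64$ gives a message with $H(M)\le15B+L$.

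Put $\hat z_\ell=\eta_\ell(Y-\widehat Y_\ell)/(2r_\ell)$. By (13), $\|\hat z_\ell-v_j(u_\ell)\|\le0.02$ on $\Omega$, and $\|\hat z_\ell\|\le3$ always. Given the pools and the earlier choices, $u_\ell$ is a uniform column of pool $j$. Hence (12) implies
$$\mathbf E\langle F_j^\top\hat z_\ell,u_\ell\rangle\ge0.08\qquad(\ell\in G_j).\tag{14}$$

Let $S_j$ consist of the choices for groups $1,\dots,j$, the frames $U^{(1)},\dots,U^{(j-1)}$, and the matrices $F_1,\dots,F_j$. The vectors $F_j^\top\hat z_\ell$ are functions of $(S_j,M)$. The $u_\ell$ are distinct columns of $U^{(j)}$, in positions determined by $S_j$. Summing (14) over $G_j$ and using Cauchy-Schwarz,
$$0.08A\le3\sqrt A\,\Big(\mathbf E\big\|\mathbf E[U^{(j)}\mid S_j,M]\big\|_F^2\Big)^{1/2}.$$
By Lemma A.2, $I(U^{(j)};S_j,M)\ge cAd$.

Almost none of this information comes from $S_j$. Let $S_j'$ be $S_j$ without the choice for group $j$. That choice is independent of $S_j'$ and the pools jointly. The frames $U_{j,1},\dots,U_{j,m}$ of pool $j$ are independent of each other, of the earlier choices and of the earlier frames. Therefore
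$$I(U^{(j)};S_j)=\frac1m\sum_{i=1}^mI(U_{j,i};S_j')\le\frac{H(F_1,\dots,F_j)}m\le\frac{Cd^4}{d^5}\le1.$$
Finally, $S_{j+1}$ determines $(S_j,U^{(j)})$, so the chain rule gives
$$15B+L\ge H(M)\ge\sum_{j=1}^JI(U^{(j)};M\mid S_j)\ge J(cAd-1).$$
As $d$ is large, $B\ge cdL$, which is the assertion of Theorem 1(b). $\square$
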